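# The Cost of Self-Stabilization in Paris Metro Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Paris Metro Pricing (PMP) splits a resource into differently priced classes and leaves the users to balance the load. For services without multiplexing gain, static analysis favors ever more classes. We determine how far this can be taken if the equilibrium must be linearly stable when a fraction $\eta$ of the users responds to each congestion report.

We consider a monopoly with a smooth positive density of user types and unrestricted prices and loads. Let congestion be a regular convex function of the capacity per user, such as utilization or loss probability. As $\eta\to0$, stability costs exactly as much welfare as losing a fraction $\eta/12+o(\eta)$ of the capacity. The constant depends on neither the type distribution nor the congestion function. An analogous formula holds for profit when the virtual type has a positive derivative.

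Randomized prices and menus with differentiable demand do not improve the constant. For utilization, it is approached by schemes that converge from every initial state. We also find the exact order of the cost for power-law congestion functions that strictly favor partitioning.

## 1 Introduction

Paris Metro Pricing divides a shared resource, such as link bandwidth or a pool of servers, into isolated classes that differ only in price and size [1]. It offers no quality guarantees. The provider relies on users to leave a class when it becomes crowded, which restores the intended differences in quality.

Chau, Wang and Chiu [2] note this self-stabilizing behavior and then study the equilibria of PMP. They show that partitioning cannot hurt when scaling down load and capacity together does not raise congestion. They also show that, under a monotonicity condition, distinct prices are strictly better than equal ones. For utilization-sensitive service, they conclude that welfare keeps rising with the number of classes.

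Fine differentiation, however, works against self-stabilization. Users act on measurements that are slightly out of date. When two classes have nearly the same price and quality, a small fluctuation sends many users from one to the other, and the load overshoots. We therefore ask *how much of the static benefit of PMP can be obtained by a scheme that does stabilize itself*.

In this article, we add a standard adjustment process to the monopoly model of [2]: in each period, a fraction $\eta$ of the users best-responds to the latest congestion report. A scheme is stable if the linearized process has no growing mode. We assume a smooth positive type density, and we restrict neither the signs of prices nor the loads of classes. The results are as follows.

1. **Nearly equal prices are unstable.** For a general congestion function, stability forces a minimum gap between prices. This excludes the arbitrarily small price differences by which [2] proves viability (Theorem 4.1).
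2. **The cost of stability has a universal constant.** Suppose congestion is a regular convex function of the capacity per user. The welfare cost then equals that of losing a fraction $\eta/12+o(\eta)$ of the capacity. With continuous revision and a reporting delay $\tau$, the fraction is $\tau/(3\pi)+o(\tau)$ (Theorem 4.2 and Corollary 4.3).
3. **For utilization, global stability costs no more to first order.** The constant $1/12$ is approached by schemes that converge from every initial state (Theorem 4.4).
4. **Gains from partitioning are limited.** For power-law congestion of homogeneity degree $d>0$, welfare and profit fall short of their static suprema by $\Theta(\eta^{d/2})$ (Theorem 4.5).
5. **Randomization does not help.** Randomized choice is the usual cure for herding. In the setting of item 2, no distribution of prices or menus with differentiable demand improves the constant (Theorem 5.1).

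**Outline:** Sec. 2 reviews earlier work, and Sec. 3 sets up the model. Sec. 4 treats deterministic schemes and Sec. 5 randomized ones. Proofs are given in the Appendix.

## 2 Background and Related Work

Odlyzko [1] proposed PMP for the Internet. Its equilibrium theory builds on Chander and Leruth [3] and Gibbens, Mason and Steinberg [4]. After [2], Zou, Ma, Wang and Xu [5] derived the profit-maximizing continuum of classes in a closely related model. Our unconstrained benchmark is the counterpart of their solution, and uses the virtual types of Myerson [6].

Wilson [7] showed that a menu of $m$ priority classes loses only $O(m^{-2})$ of the attainable surplus. Bergemann, Yeh and Zhang [8] connect such rates to quantization, whose high-resolution theory goes back to Bennett [9]. These analyses are static, and any limit on the number of classes is imposed from outside.

It is also well known that stale information causes oscillation. Rump and Stidham [10] study a single priced facility. Cantarella and Cascetta [11] give eigenvalue criteria for day-to-day traffic models, and Pender, Rand and Wesson [12] find delay thresholds for queues with logit choice. Mitzenmacher [13] shows that random sampling reduces herding, while Fischer and Vöcking [14] obtain convergence by slowing the response. These works analyze the stability of a given system.

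We optimize over all stable menus. To our knowledge, the resulting trade-off has not been determined before, even in order of magnitude. Besides quantization, the proofs borrow two tools from the theory of difference schemes [15]: testing against a Fourier mode, and the discrete maximum principle.

## 3 Model and Notations

### 3.1 Utility and Service Classes

A unit mass of users has types $\theta\in[0,\bar\theta]$ with distribution $F$. Throughout, the density $f$ is positive and continuously differentiable on this closed interval.

Class $i\in\{1,\dots,m\}$ has price $p_i$, capacity $C_i>0$ and load $Q_i$, where $\sum_iC_i\le1$. It gives type $\theta$ the utility
$$U_\theta(i)=V-p_i-\theta K(Q_i,C_i),$$
where $V>0$. Opting out gives zero. For $Q>0$, the congestion function $K$ is positive and has a continuous positive derivative in $Q$. We write $K_i=K(Q_i,C_i)$ and $k_i=\partial_QK(Q_i,C_i)$.

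**Definition 3.1** (*Scheme*). A scheme consists of capacities, prices and equilibrium cut-offs $\bar\theta\ge\theta_1>\dots>\theta_{m+1}=0$. They satisfy $Q_i=F(\theta_i)-F(\theta_{i+1})$, $K_1\le\dots\le K_m$, and
$$p_{i-1}-p_i=\theta_i(K_i-K_{i-1})\quad(2\le i\le m),\qquad p_1\le V-\theta_1K_1, \tag{1}$$
with equality in the last relation if $\theta_1<\bar\theta$.

This is the equilibrium of [2], except that a fully served market may leave surplus to the highest type. We also do not impose the normalizations $p_m\ge0$ and $Q_i\le C_i$.

Let $K[\theta]$ be the congestion experienced by type $\theta$, with $K[\theta]=0$ if she opts out. Social welfare and provider profit are
$$S=\int_0^{\theta_1}(V-\theta K[\theta])\,dF,\qquad \pi=\sum_ip_iQ_i.$$

### 3.2 Congestion Functions

Our main result concerns services that are indifferent to partitioning in the sense of [2].

**Definition 3.2** (*Regular scale-free congestion*). $K$ is regular scale-free if $K(Q,C)=h(C/Q)$, where $h:(0,\infty)\to(0,\infty)$ is twice continuously differentiable, $h'<0<h''$, and $r(x)=xh''(x)/|h'(x)|$ is bounded on $(0,1]$.

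**Example 1.** Both scale-free services of [2] are regular.

1. *Utilization:* $K=Q/C$, so $h(x)=1/x$ and $r=2$.
2. *Loss probability in an M/M/1/$B$ queue:* $h(x)=1/(1+x+\dots+x^B)$. See Sec. A.1.

### 3.3 Adjustment and Stability

Let $D_i(\mathbf K)$ be the mass of users who choose class $i$ when they observe the congestion vector $\mathbf K$. Prices and capacities are fixed. In each period, a fraction $\eta\in(0,1]$ of the users of every type, including those who opted out, chooses again:
$$\mathbf Q(t+1)=(1-\eta)\mathbf Q(t)+\eta D(\mathbf K(t)).\tag{2}$$
Alternatively, users revise at unit rate and see reports of age $\tau>0$:
$$\dot{\mathbf Q}(t)=D(\mathbf K(t-\tau))-\mathbf Q(t).\tag{3}$$

Suppose the prices are distinct. Near the equilibrium, the cut-off between classes $i-1$ and $i$ is $(p_{i-1}-p_i)/(K_i-K_{i-1})$. Differentiating shows that $D$ has Jacobian $-L$, where $L$ is symmetric and
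$$z^{\top}Lz=a_1z_1^2+\sum_{i=2}^ma_i(z_i-z_{i-1})^2,\qquad a_i=\frac{\theta_if(\theta_i)}{K_i-K_{i-1}}\quad(i\ge2).$$
Here $a_1=\theta_1f(\theta_1)/K_1$ if $\theta_1<\bar\theta$, and $a_1=0$ otherwise. If type $\bar\theta$ is exactly indifferent to opting out, $D$ has a kink, and $a_1=0$ selects the more stable of its two linearizations.

**Definition 3.3** (*Gain*). The gain of a scheme is the largest eigenvalue of $L\,\mathrm{diag}(k_i)$:
$$\Lambda=\max_{z\ne0}\frac{z^\top Lz}{\sum_iz_i^2/k_i}.\tag{4}$$
If two prices coincide, we set $\Lambda=\infty$. In that case an arbitrarily small perturbation removes all demand from one of the two classes.

Taking $z$ to be a unit vector, and using $(u-v)^2\le2u^2+2v^2$, gives
$$\max_ik_ia_i\le\Lambda\le2\max_ik_i(a_i+a_{i+1}),\qquad a_{m+1}=0.\tag{5}$$

A scheme is *stable* if the linearized process has no exponentially growing mode. For both processes, this means $\Lambda\le G$ for a critical gain $G$.

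- Under (2), an eigenvalue $\lambda\ge0$ gives the multiplier $1-\eta-\eta\lambda$. Hence $G=2/\eta-1$.
- Under (3), it gives the characteristic equation $\zeta+1+\lambda e^{-\zeta\tau}=0$. This has no root with positive real part exactly when $\lambda\le1$ or $\tau\le\arccos(-1/\lambda)/\sqrt{\lambda^2-1}$ [16]. Hence $G\sim\pi/(2\tau)$ as $\tau\to0$.

When $D$ is smooth near the equilibrium, $\Lambda\le G$ is necessary for Lyapunov stability, and $\Lambda<G$ is sufficient for local exponential stability.

Let $S_G$ and $\pi_G$ be the suprema of welfare and profit over schemes with $\Lambda\le G$ and any number of classes. Let $S_\infty(C)$ and $\pi_\infty(C)$ be the suprema without the stability constraint when the total capacity is $C$.

## 4 Deterministic Case

### 4.1 Price Gaps and the Number of Classes

**Theorem 4.1.** *Consider a scheme with $m\ge2$ classes and gain at most $G$.*

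1. *For $2\le i\le m$, we have $p_{i-1}-p_i\ge\theta_i^2f(\theta_i)(k_{i-1}+k_i)/G$.*
2. *Suppose $Q\,\partial_QK\ge\nu_1K$ and $\theta f(\theta)\ge\nu_2F(\theta)$ everywhere, for constants $\nu_1,\nu_2>0$. Then $G>\nu_1\nu_2$, and*
$$m\le2+\sqrt{\frac{G}{\nu_1\nu_2}\,\ln\frac1{Q_m}\,\ln\frac{K_m}{K_1}}.$$

The proofs in [2] improve on identical pricing by moving an arbitrarily small distance away from it. By part 1, all sufficiently small moves of this kind are unstable, whatever the value of $\eta$ or $\tau$.

**Example 2.** Take utilization, $V=2$, and types uniform on $[0,1]$. The best single class has welfare $3/2$. Since $\nu_1=\nu_2=1$, no scheme with several classes is stable at $\eta=1$.

Now serve everyone with two classes, and give the types in $[0,\epsilon]$ capacity $\epsilon/N$, where $N>1$. As $\epsilon\to0$, the gain tends to $N/(N-1)$ and the welfare is $\frac32+\frac12(1-\frac1N)\epsilon+O(\epsilon^2)$. Thus stable PMP beats flat pricing here exactly when $\eta<1$.

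### 4.2 Scale-Free Services

We first describe the ideal allocation. Put $w(\theta)=\theta$ for welfare. For profit, let $w$ be the virtual type $\psi(\theta)=\theta+F(\theta)/f(\theta)$. Given a shadow price $\mu>0$ of capacity, define
$$g(\theta)=\inf_{x>0}\{w(\theta)h(x)+\mu x\},\qquad b=\max\{\theta\le\bar\theta:g(\theta)\le V\}.\tag{6}$$
Let $x^*(\theta)$ be the minimizer, or $0$ if the infimum is approached as $x\to0$. We fix the unique $\mu$ for which $\int_0^bx^*dF=1$ (Sec. A.3). The ideal allocation serves the types up to $b$ and gives type $\theta$ the capacity $x^*(\theta)$.

**Theorem 4.2.** *Let $K$ be regular scale-free. As $G\to\infty$,*
$$S_\infty(1)-S_G=(1+o(1))\,\frac{S_\infty'(1)}{6G}.$$
*If moreover $\psi'>0$ on $[0,\bar\theta]$, then, with $x^*$ and $b$ defined for profit,*
$$\pi_\infty(1)-\pi_G=(1+o(1))\,\frac{\pi_\infty'(1)}{6G}\int_0^b\frac{\theta\psi'(\theta)}{\psi(\theta)}\,x^*(\theta)\,dF.$$
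*The derivatives $S_\infty'(1)$ and $\pi_\infty'(1)$ exist and equal the respective shadow prices $\mu>0$.*

Substituting the critical gains of Sec. 3.3 expresses the cost in units of capacity.

**Corollary 4.3.** *Let $K$ be regular scale-free. As $\eta\to0$ or $\tau\to0$, the supremum of welfare over stable schemes is*
$$S_\infty\Big(1-\frac{\eta}{12}\Big)+o(\eta)\ \text{ under (2)},\qquad S_\infty\Big(1-\frac{\tau}{3\pi}\Big)+o(\tau)\ \text{ under (3)}.$$
*The same formulas hold for profit when $F$ is uniform.*

An informal calculation explains why the constant is universal. Suppose neighboring classes differ by $\Delta\ln\theta$ in type and by $\Delta\ln x$ in capacity per user. Pooling types within a class wastes about a fraction $\Delta\ln\theta\cdot\Delta\ln x/24$ of its capacity. A fluctuation that alternates between classes has gain about $4/(\Delta\ln\theta\cdot\Delta\ln x)$. The product is $1/6$, whatever $F$ and $h$ are. The theorem shows that irregular designs do no better.

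**Theorem 4.4.** *Under the hypotheses of Theorem 4.2, fix either objective and $\epsilon>0$.*

1. *For all large $G$, some scheme with $O(\sqrt G)$ classes and gain below $G$ loses at most $1+\epsilon$ times the leading term in Theorem 4.2.*
2. *Let $K=Q/C$ and $G=2/\eta-1$. For all small $\eta$, this scheme can be chosen so that every trajectory of (2) satisfies*
$$\max_i|K_i(t)-K_i|\le(1-\eta)^t\max_i|K_i(0)-K_i|,$$
*where $K_i$ is the equilibrium congestion.*

**Example 3.** In Example 2, the welfare problem has $x^*=\frac32\sqrt\theta$, $b=1$, $\mu=4/9$ and $S_\infty(1)=14/9$. The static advantage of PMP over flat pricing is therefore $1/18$. Stability costs $\eta/27+o(\eta)$, which is a share $2\eta/3+o(\eta)$ of that advantage. Away from $\theta=0$, the cut-offs of our construction are geometric, with ratio close to $1+2\sqrt\eta$.

### 4.3 Partition-Preferred Services

When congestion strictly favors partitioning, the static model can remove all of it by using enough classes. Stability prevents this.

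**Theorem 4.5.** *Let $K(Q,C)=Q^d(Q/C)^\nu$ with $d,\nu>0$. Then $S_\infty(1)=\pi_\infty(1)=V$. As $G\to\infty$, both $V-S_G$ and $V-\pi_G$ are $\Theta(G^{-d/2})$.*

**Ramification:** For the services of Theorems 4.2 and 4.5, the benefit of additional classes is limited by the freshness of the measurements. Menus of order $\eta^{-1/2}$ classes already attain the smallest order of loss that any stable menu can have.

## 5 Randomized Case

A provider could try to prevent herding by making users of the same type respond differently. In a *randomized scheme*, each user receives a price list in $(\mathbb R\cup\{\infty\})^m$, drawn from a fixed distribution independently of her type. She observes the true congestion and breaks ties in a fixed order. Gumbel perturbations of the prices give logit choice, as in [12]. Infinite prices hide classes, which gives random sampling in the manner of [13].

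Now $D$ is the expected demand, and welfare and profit are averaged over lists. The scheme includes an equilibrium $\mathbf Q=D(\mathbf K)$ with positive loads. We require $D$ to be differentiable there, with Jacobian $-L$. The matrix $L$ is symmetric and positive semidefinite (Sec. A.4), so the gain (4) and the stability criteria apply unchanged.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.2, both of its formulas remain true when $S_G$ and $\pi_G$ also range over randomized schemes that have differentiable demand at equilibrium and gain at most $G$.*

Counting classes cannot prove this, because randomization can stabilize arbitrarily many of them. The proof instead tests the scheme against a single wave, whose half-wavelength is the optimal deterministic class width. The sharp constant then comes from the inequality $|\cos(\pi z/2)|\le|1-z^2|$.

## 6 Conclusion and Discussion

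For regular scale-free services with a smooth positive type density, linear stability costs asymptotically as much welfare as a fraction $\eta/12$ of the capacity. Deterministic menus approach this bound, and randomized menus with differentiable demand cannot beat it.

The sharp results are asymptotic, and they concern fixed prices and users who observe the true congestion. They do not cover load-dependent prices, switching fees or filtered reports. We also have not bounded the time-averaged welfare of a scheme that keeps oscillating. Whether such a scheme can do better from typical initial states remains open.

## References

[1] A. Odlyzko. Paris Metro Pricing for the Internet. *ACM Conference on Electronic Commerce*, 1999.

[2] C.-K. Chau, Q. Wang and D.-M. Chiu. Economic viability of Paris Metro Pricing for digital services. *ACM Trans. Internet Technology* 14, 2014. arXiv:1507.02132.

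[3] P. Chander and L. Leruth. The optimal product mix for a monopolist in the presence of congestion effects. *Int. J. Industrial Organization* 7, 1989.

[4] R. Gibbens, R. Mason and R. Steinberg. Internet service classes under competition. *IEEE J. Selected Areas in Communications* 18, 2000.

[5] M. Zou, R. T. B. Ma, X. Wang and Y. Xu. On optimal service differentiation in congested network markets. arXiv:1701.04076, 2017.

[6] R. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.

[7] R. Wilson. Efficient and competitive rationing. *Econometrica* 57, 1989.

[8] D. Bergemann, E. Yeh and J. Zhang. Nonlinear pricing with finite information. *Games and Economic Behavior* 130, 2021.

[9] W. R. Bennett. Spectra of quantized signals. *Bell System Technical Journal* 27, 1948.

[10] C. Rump and S. Stidham. Stability and chaos in input pricing for a service facility with adaptive customer response to congestion. *Management Science* 44, 1998.

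[11] G. Cantarella and E. Cascetta. Dynamic processes and equilibrium in transportation networks. *Transportation Science* 29, 1995.

[12] J. Pender, R. Rand and E. Wesson. Managing information in queues: the impact of giving delayed information to customers. arXiv:1610.01972, 2016.

[13] M. Mitzenmacher. How useful is old information? *IEEE Trans. Parallel and Distributed Systems* 11, 2000.

[14] S. Fischer and B. Vöcking. Adaptive routing with stale information. *Theoretical Computer Science* 410, 2009.

[15] R. Richtmyer and K. Morton. *Difference Methods for Initial-Value Problems*. Second edition, Interscience, 1967.

[16] N. D. Hayes. Roots of the transcendental equation associated with a certain difference-differential equation. *J. London Math. Soc.* 25, 1950.

## Appendix

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $F$, $K$ and $V$.

### A.1 Proof for Example 1

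Let $P=1+x+\dots+x^B$. Then $h=1/P$ is smooth on $[0,\infty)$ with $h'<0$, so $r$ is bounded on $(0,1]$. Also $h''=(2P'^2-PP'')/P^3$.

The coefficient of $x^{n-2}$ in the numerator is the sum of $3ij-n(n-1)/2$ over $i+j=n$ with $0\le i,j\le B$. Without the restriction $i,j\le B$, this sum is zero. The restriction keeps the largest terms, so every coefficient is nonnegative. The leading coefficient is $B^2+B$, hence $h''>0$ on $(0,\infty)$. ∎

### A.2 Proof for Theorem 4.1

For part 1, put $z_i=k_i$, $z_{i-1}=-k_{i-1}$ and all other entries zero in (4). This gives $G\ge a_i(k_{i-1}+k_i)$. By (1), $a_i=\theta_i^2f(\theta_i)/(p_{i-1}-p_i)$.

For part 2, (5) gives, for $i\ge2$,
$$G\ge k_ia_i\ge\nu_1\nu_2\,\frac{F(\theta_i)}{Q_i}\,\frac{K_i}{K_i-K_{i-1}}>\nu_1\nu_2.$$
Since $1-u\le\ln(1/u)$, it follows for $2\le i<m$ that
$$\ln\frac{F(\theta_i)}{F(\theta_{i+1})}\cdot\ln\frac{K_i}{K_{i-1}}\ge\frac{\nu_1\nu_2}G.$$
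Take square roots, sum over $i$, and apply the Cauchy–Schwarz inequality. Both sums of logarithms telescope. ∎

### A.3 The Ideal Allocation

**A common objective.** For either choice of $w$, put
$$J=\int_0^{\theta_1}(V-w(\theta)K[\theta])\,dF.$$
For welfare, $J=S$. A served user has utility $u_1+\int_\theta^{\theta_1}K[t]\,dt$, where $u_1=V-p_1-\theta_1K_1\ge0$. Subtracting total utility from $S$ gives $\pi=J-u_1F(\theta_1)$ for $w=\psi$. In both cases $w$ is continuously differentiable, $w(0)=0$ and $w'>0$. Hence $\rho=\theta w'/w$ is bounded above and bounded away from zero.

**The shadow price.** The function $|h'|$ decreases strictly to zero. Therefore $x^*=X(w/\mu)$, where $X(z)$ solves $z|h'(X)|=1$, and $X(z)=0$ if there is no solution. The function $X$ is continuous and unbounded, with $X(0)=0$, and it has a continuous positive derivative wherever it is positive.

Put $\kappa=h(x^*)$, reading $h(0)$ as $h(0+)$. We have $g(0+)=0$, and the envelope theorem gives $\partial_\theta g=w'\kappa>0$ and $\partial_\mu g=x^*$. So $b$ is positive, continuous and nonincreasing in $\mu$. It follows that $N(\mu)=\int_0^bx^*dF$ falls continuously from $\infty$ to $0$, strictly while it is positive. Define
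$$J^*(C)=\min_{\mu>0}\Big\{\mu C+\int(V-g)^+dF\Big\}.$$
The expression in braces has derivative $C-N(\mu)$. Its minimizer is thus unique and continuous in $C$, and equals $dJ^*/dC$. From now on, $\mu$ is the minimizer for $C=1$, and $J^*=J^*(1)$.

**The loss identity.** Let $x_i=C_i/Q_i$, and let $x[\theta]$ be its value for the class of type $\theta$. Put $\ell(\theta,x)=w(\theta)h(x)+\mu x-g(\theta)\ge0$. Since $\int_0^{\theta_1}x[\theta]\,dF=\sum_iC_i$,
$$J^*-J=\mu\Big(1-\sum_iC_i\Big)+\int_0^{\theta_1}\ell(\theta,x[\theta])\,dF+\int_{\theta_1}^b(V-g)\,dF.\tag{7}$$
All three terms are nonnegative, also when $\theta_1>b$. For a randomized scheme, (7) holds after averaging over lists.

Sec. A.5 shows that the objective can approach $J^*$, and the argument applies to any total capacity. Thus $J^*(C)$ is $S_\infty(C)$ or $\pi_\infty(C)$. Theorems 4.2 and 5.1 then amount to showing that the least loss is $(1+o(1))\Gamma/(6G)$, where
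$$\Gamma=\mu\int_0^b\rho\,x^*\,dF.$$
For welfare, $\rho=1$ and $\Gamma=\mu$.

**Local formulas.** Let $\theta_0=\max\{\theta:x^*(\theta)=0\}$, so that $0\le\theta_0<b$. On $(\theta_0,b]$, put $s=-\kappa'$ and $\beta=\theta x^*/(x^*)'$. Both are continuous and positive. The condition $wh'(x^*)=-\mu$ gives
$$ws=\mu(x^*)',\qquad w's\beta=\mu\rho x^*,\qquad\frac{\theta(x^*)'}{x^*}=\frac{\rho}{r(x^*)}\ge c_0\tag{8}$$
for a constant $c_0>0$.

If $x_i=x^*(t_i)$ with $t_i\in(\theta_0,b]$, we call $t_i$ the *target type* of class $i$. In that case,
$$K_i=\kappa(t_i),\qquad k_i=\frac{x_i|h'(x_i)|}{Q_i}=\frac{\mu x^*(t_i)}{w(t_i)Q_i}.\tag{9}$$
Finally, uniformly on compact subsets of $(\theta_0,b]$ as $t-\theta\to0$,
$$\ell(\theta,x^*(t))=\int_t^\theta w'(u)\big(\kappa(t)-\kappa(u)\big)du=\Big(\frac12+o(1)\Big)w'(\theta)s(\theta)(\theta-t)^2.\tag{10}$$

### A.4 Proof for the Lower Bound in Theorems 4.2 and 5.1

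We treat both kinds of scheme together. The symbol $\mathbb E$ averages over price lists, of which a deterministic scheme has only one.

**Step 1: a variational inequality.** For each list, the served types form an interval $[0,\theta_1]$, on which $x[\theta]$ is a nondecreasing step function. We claim that, for all $z\in\mathbb C^m$,
$$\mathbb E\sum_{(y;i,j)}\frac{yf(y)\,|z_i-z_j|^2}{|K_i-K_j|}\le\Lambda\sum_i\frac{|z_i|^2}{k_i}.\tag{11}$$
The sum on the left runs over the list's cut-offs $y$ between two classes $i$ and $j$. It suffices to take $z$ real. For a deterministic scheme, (11) follows from (4).

For a randomized scheme, regard opting out as an option with price $V$ and $K_0=z_0=0$. A user's normalized cost $\min_j(p_j/\theta+K_j)$ is concave and Lipschitz in $\mathbf K$, and the indicator vector of her choice is a supergradient. Subtract its equilibrium value and average over users. This shows that $D$ is a supergradient of a concave function, so $L$ is symmetric and positive semidefinite.

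Let $R_\xi\ge0$ be the normalized cost that a user saves by choosing again after $\mathbf K$ moves to $\mathbf K+\xi z$. As $\xi\downarrow0$,
$$\mathbb E\int R_\xi\,dF=\int_0^\xi z^\top\big(D(\mathbf K)-D(\mathbf K+uz)\big)du=\frac{\xi^2}2z^\top Lz+o(\xi^2).$$
At a cut-off $(y;i,j)$ with $z_i>z_j$, users of class $i$ can move to class $j$. For them,
$$R_\xi\ge\big(\xi(z_i-z_j)-|\theta-y|\,|K_i-K_j|/\theta\big)^+.$$
The integral of this bound near $y$ is $(1+o(1))\xi^2/2$ times the corresponding term of (11). By Fatou's lemma, the left side of (11) is at most $z^\top Lz$. The claim follows from (4).

**Step 2: most lists are close to ideal.** Take a sequence of schemes with $\Lambda\le G\to\infty$. We may assume that the loss is $O(1/G)$. Call a list *good* if its last two terms in (7) sum to at most $G^{-1/2}$. By Markov's inequality, a list is good with probability $1-o(1)$. The following estimates are uniform over good lists.

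Since $g<V$ on $[0,b)$, we have $\theta_1\ge b-o(1)$. Let $\theta$ range over a compact subinterval of $(\theta_0,b)$, and fix a small $\zeta>0$. If $x[\theta]\ge x^*(\theta+2\zeta)$, monotonicity gives the same lower bound on $x[\cdot]$ throughout $[\theta,\theta+\zeta]$. By (10) and the convexity of $\ell$ in $x$, the loss there is at least a constant times $\zeta^3$. This is impossible for large $G$. The case $x[\theta]\le x^*(\theta-2\zeta)$ is symmetric.

Hence the class of $\theta$ has a target type $t[\theta]$, and $t[\theta]-\theta\to0$ uniformly on the subinterval.

**Step 3: stability forces large jumps.** Fix $\epsilon>0$. Let $I\subset(\theta_0,b)$ be a closed interval so short that $\theta,f,w,w',s,x^*$ vary by a factor of at most $1+\epsilon$ on a neighborhood of $I$. In this step and the next, these symbols and $\beta$ denote values at the midpoint when they appear as coefficients. Put $\lambda=2\sqrt{\beta/G}$, and use the test vector
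$$z_j=\exp(\mathrm i\pi t_j/\lambda)\ \text{ if } t_j\in I,\qquad z_j=0\ \text{ for all other classes}.$$

By Step 2, the classes with targets in $I$ have total load $\int_IdF+o(1)$. By (9), the right side of (11) is at most $(1+O(\epsilon))\,Gwf|I|/(\mu x^*)$ for large $G$.

On the left side, keep only good lists, and only cut-offs between two classes with targets in $I$. Such a cut-off lies within $o(1)$ of $I$. Call $v=|t_i-t_j|$ its *jump*. Then $|K_i-K_j|\le(1+\epsilon)sv$ and $|z_i-z_j|^2=4\sin^2(\pi v/2\lambda)$. Since $\beta=\mu\theta x^*/(ws)$, we obtain
$$\mathbb E\Big[\mathbf 1_{\rm good}\sum\frac{\sin^2(\pi v/2\lambda)}{v}\Big]\le(1+O(\epsilon))\frac{G|I|}{4\beta}=(1+O(\epsilon))\frac{|I|}{\lambda^2}.\tag{12}$$

For every real $u$, we have $|\cos(\pi u/2)|\le|1-u^2|$. This is trivial if $u^2\ge2$. Otherwise it follows from $\cos(\pi u/2)=\prod_{n\ge0}\big(1-u^2/(2n+1)^2\big)$. Consequently,
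$$\frac{\sin^2(\pi v/2\lambda)}v\ge\frac{2v}{\lambda^2}-\frac{v^3}{\lambda^4}.$$
By Step 2, the jumps of a good list sum to $|I|-o(1)$. Substituting into (12) gives, for large $G$,
$$\mathbb E\Big[\mathbf 1_{\rm good}\sum v^3\Big]\ge(1-O(\epsilon))\lambda^2|I|.\tag{13}$$

**Step 4: large jumps are costly.** Fix a good list. Integrate $2|\theta-u|$ over the pairs $(\theta,u)\in I^2$ with $u$ between $\theta$ and $t[\theta]$. Integrating first in $u$ gives at most $\int_I(\theta-t[\theta])^2d\theta$.

Now integrate first in $\theta$. Suppose $u$ lies strictly between the two targets of a jump at the cut-off $y$. By monotonicity, the admissible $\theta$ are the points of $I$ between $u$ and $y$. The inner integral is then $(u-\tilde y)^2$, where $\tilde y$ is the point of $I$ nearest to $y$. Over an interval of length $v$, this integrates to at least $v^3/12$. Therefore
$$\int_I(\theta-t[\theta])^2d\theta\ge\frac1{12}\sum v^3.$$

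By (10), (13) and (8), the expected loss of the types in $I$ is at least
$$(1-O(\epsilon))\frac{w'sf\lambda^2|I|}{24}=(1-O(\epsilon))\frac{\mu\rho x^*f|I|}{6G}.$$
Sum over a partition of a compact subinterval of $(\theta_0,b)$ into such intervals. Let $G\to\infty$, then let $\epsilon\to0$, and then let the subinterval exhaust $(\theta_0,b)$. This yields $\liminf G\,(J^*-\mathbb EJ)\ge\Gamma/6$. Both objectives are at most $\mathbb EJ$. ∎

### A.5 Proof for Theorem 4.4(1) and the Upper Bound in Theorems 4.2 and 5.1

**Construction.** By (8), $\beta\le\theta^2/c_0$. Fix a large constant $A$, depending only on $F,K,V$, such that $\sqrt\beta\le A\sqrt\theta$. Then fix $\theta_0<\alpha<\alpha'<b$ with $A^2x^*(\alpha')\le\epsilon$. Choose a continuous function $\gamma$ on $(\theta_0,b]$ with
$$\sqrt\beta\le\gamma\le A\sqrt\theta,\qquad\gamma=A\sqrt\theta\ \text{ on }(\theta_0,\alpha],\qquad\gamma=\sqrt\beta\ \text{ on }[\alpha',b].$$

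Divide $[\theta_0,b]$ into $n$ intervals $I_j=[y_{j-1},y_j]$ on which $\int d\theta/\gamma$ has a common value $\delta$. Take the largest $n$ for which $\delta^2\ge4(1+\epsilon)/G$. Then $n=O(\sqrt G)$ and $\delta^2\sim4(1+\epsilon)/G$. In this section and the next, classes are numbered in increasing order of type.

Make each $I_j$ a class with capacity $\int_{I_j}x^*dF$. The capacities sum to $1$, and the capacity per user $x_j$ increases strictly with $j$.

If $\theta_0>0$, add a class for $[0,\theta_0]$ with a capacity $\zeta$ taken from $I_1$. As $\zeta\to0$, its loss vanishes and all quantities of $I_1$ converge. We take $\zeta$ small enough, given $\delta$, to leave the estimates below intact.

Set the prices by (1), leaving zero utility to type $b$. If $b=\bar\theta$, lower all of them by $\delta^3$, so that $D$ is smooth near the equilibrium. This costs $o(1/G)$ in profit.

The grid satisfies $\sqrt{y_j}-\sqrt{y_{j-1}}\le A\delta/2$, with equality if $y_j\le\alpha$. For small $\delta$, this implies
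$$|I_j|\le A\delta\sqrt{y_j},\qquad y_j\le4y_{j-1}\ \text{ whenever }y_{j-1}>0.\tag{14}$$
On compact subsets of $(\theta_0,b]$, we have $|I_j|\sim\delta\gamma$. There the target type of $I_j$ is its midpoint up to $o(\delta)$, because $x^*$ has a continuous positive derivative and $f$ is continuous.

**Step 1: the gain.** Let $\Delta(y)$ be the jump in congestion at a cut-off $y$, and let $\Delta(b)$ be the congestion of the top class. Put $a(y)=yf(y)/\Delta(y)$. We show that, uniformly over classes and their endpoints $y>0$,
$$k\,a(y)\le(1+o(1))\,\delta^{-2}.\tag{15}$$
By (5), this gives $\Lambda\le(4+o(1))\delta^{-2}<G$. Put $\alpha_0=(\theta_0+\alpha)/2$.

*Case $y\ge\alpha_0$.* At $y=b$, we have $ka=O(1/\delta)$. At the other cut-offs, $\Delta\sim s\delta\gamma$ and $Q\sim f\delta\gamma$. By (9), $ka\sim\beta/(\delta\gamma)^2\le\delta^{-2}$.

*Case $y=y_j<\alpha_0$ with $j\ge1$.* Both adjacent classes lie below $\alpha$ and have length at least $A\delta\sqrt y/2$. Put $\sigma=|I_{j+1}|/y$, so that $A\delta/\sqrt y\le\sigma\le3$. By (8), $x^*\ge x^*(y)(1+\sigma/2)^{c_0}$ on the upper half of $I_{j+1}$. This half carries a share $\gtrsim1$ of the load of the class. As $x_j\le x^*(y)$, we get $\ln(x_{j+1}/x_j)\gtrsim\sigma$.

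Let $\phi(x)=x|h'(x)|$. Its elasticity $1-r$ is bounded on $(0,x^*(b)]$. For $x<x'$ in that range,
$$h(x)-h(x')=\int_x^{x'}\phi(u)\frac{du}u\gtrsim\min\{1,\ln(x'/x)\}\max\{\phi(x),\phi(x')\}.\tag{16}$$
Since $k=\phi(x)/Q$, both adjacent classes satisfy
$$k\,a(y)\lesssim\frac{y}{\sigma Q}\lesssim\frac1{(A\delta)^2}.\tag{17}$$
The hidden constants do not depend on $A$ or $\alpha$, so (15) holds once $A$ is large.

*Case $y=\theta_0>0$.* For small $\zeta$, the two capacities per user differ by a factor of at least $2$. Then (16) gives $ka=O(1/\delta)$.

**Step 2: the loss.** Only the middle term of (7) is nonzero. By (10) and (8), the classes contained in $[\alpha',b]$ lose
$$(1+o(1))\frac{\delta^2}{24}\int_{\alpha'}^bw's\beta\,dF\le(1+\epsilon+o(1))\frac\Gamma{6G}.$$

For any other class $I_j$, let $\bar\kappa$ be the $F$-average of $\kappa$ over $I_j$. The class has exactly its ideal capacity, and $h(x_j)\le\bar\kappa$ by Jensen's inequality. Its loss is therefore at most
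$$\int_{I_j}w\,(\bar\kappa-\kappa)\,dF=\int_{I_j}\big(w-w(y_{j-1})\big)(\bar\kappa-\kappa)\,dF.$$
If $y_{j-1}>0$, then (14), the bound $w\gtrsim\theta$ and (8) show that this is
$$\lesssim|I_j|^2\int_{I_j}s\,d\theta\lesssim A^2\delta^2\int_{I_j}ws\,d\theta\lesssim A^2\delta^2\big(x^*(y_j)-x^*(y_{j-1})\big).$$
These bounds sum to $\lesssim A^2\delta^2(x^*(\alpha')+o(1))\lesssim\epsilon\delta^2$.

If $\theta_0=0$, the class $I_1$ remains. It has $y_1=(A\delta/2)^2$, and its loss is at most $w(y_1)\int_0^{y_1}\kappa\,dF\lesssim y_1g(y_1)=o(\delta^2)$.

The total loss is at most $(1+O(\epsilon))\Gamma/(6G)$ for large $G$, and $\epsilon$ is arbitrary. Together with Sec. A.4, this proves Theorems 4.2, 4.4(1) and 5.1. ∎

### A.6 Proof for Theorem 4.4(2)

Use the scheme of Sec. A.5. Now $\theta_0=0$, $k_i=1/C_i$, and $\kappa=1/x^*=\sqrt{\mu/w}$. In particular, $s\gtrsim1$.

Fix a class $i$ and an endpoint $y>0$ of it. Define
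$$R_y(\theta)=\begin{cases}|\theta-y|\,\Delta(y)&\text{if }\theta\text{ is in class }i,\\[2pt] \big|\int_y^\theta(K[t]-K_i)\,dt\big|&\text{if }\theta\text{ lies beyond }y.\end{cases}$$
A user beyond $y$ prefers her equilibrium option to class $i$ by exactly $R_y(\theta)$. A user in class $i$ prefers it to every option beyond $y$ by at least $R_y(\theta)$. Here opting out counts as lying beyond the upper endpoint. In both cases $R_y(\theta)\ge|\theta-y|\Delta(y)$.

**Step 1.** We claim that, uniformly in $i$, $y$ and $\theta\ne y$,
$$T:=\frac{\theta\,|F(\theta)-F(y)|}{C_iR_y(\theta)}\le(1+o(1))\,\delta^{-2}.\tag{18}$$
There are four cases.

- *$y\ge\alpha_0$ and $|\theta-y|\le\sqrt\delta$.* Then $T\le(1+o(1))k_ia(y)$, and (15) applies.
- *$y\ge\alpha_0$ and $|\theta-y|>\sqrt\delta$.* All classes have length $O(\delta)$, and $s\gtrsim1$. Hence $|K[t]-K_i|\gtrsim\sqrt\delta$ on the far half of the interval between $y$ and $\theta$. Since $C_i$ has order $\delta$, we get $T=O(\delta^{-3/2})$.
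- *$y<\alpha_0$ and $\theta\le32y$.* Then $T\lesssim k_ia(y)\lesssim(A\delta)^{-2}$ by (17).
- *$y<\alpha_0$ and $\theta>32y$.* By (14), $y$ is the upper endpoint, and each type $t\in[\theta/2,\theta]$ either opts out or belongs to a class above $4y$. By (8), $K[t]\le4^{-c_0}\kappa(y)\le4^{-c_0}K_i$. Thus $R_y(\theta)\gtrsim\theta K_i$, and $T\lesssim1/Q_i\lesssim(A\delta)^{-2}$.

The constants in the last two cases do not depend on $A$ or $\alpha$, so (18) holds if $A$ was chosen large enough. Since $\delta^{-2}\le(2-\eta)/(4(1+\epsilon)\eta)$, we have $T\le(1-\eta)/(2\eta)$ for small $\eta$.

It follows that, for every $u\ge0$, the users on either given side of $y$ who have $R_y(\theta)\le\theta u$ have mass at most
$$\frac{(1-\eta)C_iu}{2\eta}.\tag{19}$$

**Step 2.** Let $M=\max_j|K_j(t)-K_j|$. The congestion of every option, including opting out, is within $M$ of its equilibrium value. By (2),
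$$K_i(t+1)-K_i=(1-\eta)\big(K_i(t)-K_i\big)+\eta\,\frac{D_i(\mathbf K(t))-Q_i}{C_i}.$$

Write $K_i(t)=K_i+M-u$ with $u\ge0$. A user beyond an endpoint $y$ can choose class $i$ only if $R_y(\theta)\le\theta u$. There are at most two endpoints, so (19) gives $D_i-Q_i\le(1-\eta)C_iu/\eta$. Hence $K_i(t+1)-K_i\le(1-\eta)M$.

Next write $K_i(t)=K_i-M+u$ with $u\ge0$. A user whose equilibrium class is $i$ can choose otherwise only if $R_y(\theta)\le\theta u$ for some endpoint $y>0$. So $Q_i-D_i\le(1-\eta)C_iu/\eta$, and $K_i(t+1)-K_i\ge-(1-\eta)M$. Induction on $t$ completes the proof. ∎

### A.7 Proof for Theorem 4.5

Since $\pi\le S\le V$, it suffices to bound $V-S$ from below and $V-\pi$ from above.

**Lower bound.** Take a scheme with gain at most $G$, where $G\ge1$. Put
$$\epsilon=V-S=V(1-F(\theta_1))+\int_0^{\theta_1}\theta K[\theta]\,dF.$$
We may assume that $\epsilon$ is below a small constant, so that $F(\theta_1)\ge7/8$.

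Call class $i$ *high* if $\theta_i$ exceeds the median type. The high classes have total load at least $3/8$. Each has $K_i\lesssim\epsilon$, because every type below the median experiences congestion at least $K_i$.

Classes with $C_i>8Q_i$ have total load at most $1/8$. So the high classes with $C_i\le8Q_i$ have total load at least $1/4$, and each satisfies $Q_i\lesssim K_i^{1/d}\lesssim\epsilon^{1/d}$. Removing class $1$ leaves a set $H$ of classes with total load at least $1/8$.

For $i\in H$, we have $\theta_if(\theta_i)\gtrsim1$ and $k_i=(d+\nu)K_i/Q_i$. Thus $G\ge k_ia_i$ gives $1\lesssim GQ_i(1-K_{i-1}/K_i)$. Multiply by $Q_i$, and use $1-u\lesssim1-u^{2/d}$ on $[0,1]$, to obtain
$$Q_i\lesssim GK_i^{2/d}\Big(1-\frac{K_{i-1}}{K_i}\Big)\lesssim G\big(K_i^{2/d}-K_{i-1}^{2/d}\big).$$
The differences on the right are nonnegative and telescope over the high classes. Summing gives $1\lesssim G\epsilon^{2/d}$, that is, $\epsilon\gtrsim G^{-d/2}$.

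**Upper bound.** Serve everyone in $m$ classes of load $1/m$. Make $C_i$ proportional to $2m-i$, and set $p_1=V-\bar\theta K_1$. The capacities per user lie in $[2/3,4/3]$, with spacing $\gtrsim1/m$. Hence
$$K_i\lesssim m^{-d},\qquad K_i-K_{i-1}\gtrsim m^{-d-1},\qquad k_i\lesssim m^{1-d}.$$
By (5), $\Lambda\lesssim m^2$. Every price is at least $V-\bar\theta K_m$, so $V-\pi\lesssim m^{-d}$. Taking $m=\lfloor c\sqrt G\rfloor$ for a small constant $c$ gives $\Lambda\le G$ and $V-\pi\lesssim G^{-d/2}$. Letting $G\to\infty$ also shows that $S_\infty(1)=\pi_\infty(1)=V$. ∎
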